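# The Price of Deferral in Confounding-Robust Policy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao and Yin's confounding-robust deferral system gives each case either to a human or to an algorithm. We determine how much its worst-case guarantee can be improved by a protocol that hears the human's recommendation and may overrule it. We work at the population level under their marginal sensitivity model with parameter $\Gamma$, with homogeneous experts and losses in $[0,1]$.

With two treatments, or with binary losses and any number of treatments, no protocol has smaller worst-case risk than the best deferral system. In general, the supremum of the improvement over all instances has a closed form in $\Gamma$ and the consultation cost. With free consultation, it is $(\Gamma-1)/(\Gamma^2+\Gamma)$ for $\Gamma$ up to the golden ratio, and $(\sqrt{\Gamma^2-\Gamma}-\Gamma+1)^2<1/4$ beyond it.

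We also treat two variants with free consultation. If one hidden confounder must obey the sensitivity bound for all treatments, the same formula holds within a factor $32/27$. For regret against a never-treat baseline, the sharp constant over all $\Gamma$ is $8/27$ instead of $1/4$.

## 1 Introduction

Decision logs written by human experts are usually confounded, because experts act on information that is never recorded. Gao and Yin (2023) observed that deferral is a natural response. The logs only bound the risk of an algorithm, but they identify the risk of the expert. A router can therefore send a case to the expert whenever the algorithm's worst case looks poor. Their method, ConfHAI, learns the router and the policy together.

Sharper bounds, richer policy classes and more data can all improve this guarantee, but only up to that of the best deferral system. Going further requires a different form of collaboration.

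Consider a hospital in which software sees a physician's prescription before it is dispensed. The software could accept some prescriptions and replace others. It is unclear whether this helps under confounding. Every replacement concerns an outcome that was never observed, and the patients selected for replacement may be exactly those whom the substitute harms.

In this paper, we measure the guarantee that is lost by ruling out such interaction. We call it the *price of deferral*. Throughout, experts are homogeneous and losses lie in $[0,1]$. Our contributions are as follows.

- **The exact price.** We find the worst-case price for every confounding level and consultation cost (Theorem 2). The proof combines a lower bound on the risk of every protocol with a matching family of examples, in which the number of treatments grows.
- **When deferral is optimal.** The best protocol is a deterministic veto rule. It gains nothing over deferral for two treatments or for binary losses (Theorem 1).
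- **Other formulations.** For free consultation, we find the price within a factor $32/27$ under a common hidden confounder (Theorem 3). For regret against a baseline, we find it exactly for two treatments, and we find its exact supremum over all confounding levels and numbers of treatments (Theorem 4).

## 2 Related Work

Our question lies between three lines of research.

**Policy Learning with Deferral.** Madras et al. (2018) study deferral for prediction, and Gao et al. (2021) for unconfounded bandit logs. Gao and Yin (2023) and Ghoummaid and Shalit (2024) allow hidden confounding. These works optimize within the deferral architecture. We compare the optimum of that architecture with the optimum over all protocols.

**Sensitivity Analysis.** The marginal sensitivity model (MSM) is due to Tan (2006), and Kallus and Zhou (2021) use it for policy learning. Dorn and Guo (2023) derive its sharp bounds, which Hess et al. (2025) use to learn policies based on covariates alone. Parts (a) and (b) of our Lemma 1 restate the Dorn–Guo bound, and Lemma 2 adapts their binary-treatment construction. Olivas-Martinez and Tchetgen Tchetgen (2026) sharpen the MSM using an instrument. Randomly assigned heterogeneous experts would supply one, but that setting is outside our results.

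**Human-AI Collaboration.** Using the human's intended action as an input is an established idea (Bareinboim et al. 2015; Stensrud et al. 2024). Laurendeau et al. (2024) study it under partial identification. For prediction, Wilder et al. (2020) and Nalisnick et al. (2026) consider combining human and machine outputs. A defer-or-veto rule also appears in *Robust Advice from Artificial Intelligence* (2026), where a person screens an AI whose accuracy alone is certified.

It is thus known that seeing a recommendation can help. To our knowledge, earlier work does not determine how much it can help relative to deferral under the MSM. The level-set step in our proof of Theorem 1 is the standard one for submodular functions (Lovász 1983).

## 3 Confounding-Robust Collaboration Protocols

### 3.1 Problem Setup

A case has covariates $X$ and potential losses $Y(0),\dots,Y(m-1)\in[0,1]$, where $m\ge2$. The expert recommends a treatment $T$, and the log records $(X,T,Y)$ with $Y=Y(T)$. Let $P$ be the law of a logged record.

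We condition on $X=x$ and suppress it in the notation. Let $e_t=P(T=t)>0$ and $e(A)=\sum_{s\in A}e_s$. Let $p_t$ be the law of $Y$ given $T=t$, with mean $\mu_t$ and survival function $S_t(y)=P(Y>y\mid T=t)$. We use the assumption of Gao and Yin.

**Assumption 1 (MSM).** For every $t$, the odds of $\Pr(T=t\mid X,Y(t))$ are within a factor $\Gamma\ge1$ of the odds of $e_t$.

By Bayes' rule, this says that the law of $Y(t)$ given $T\ne t$ has a density in $[1/\Gamma,\Gamma]$ with respect to $p_t$. We call such a law *admissible*. Let $\mathcal M(P)$ be the set of joint laws of $(X,T,Y(0),\dots,Y(m-1))$ that reproduce $P$ and satisfy Assumption 1. We call its elements *models*.

### 3.2 Deferral Systems and General Protocols

A *protocol* consults the expert with probability $\phi(X)$, at a cost $C\ge0$. If it hears $T=s$, it chooses treatment $t$ with probability $\sigma(t\mid s,X)$. If it does not consult, it uses a policy $\pi(t\mid X)$. Its risk is the expected loss plus the expected cost.

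A *deferral system* is a protocol with $\sigma(s\mid s,X)=1$ for all $s$. Define

$$
V_{\rm def}=\inf_{\text{deferral systems}}\ \sup_{\mathcal M(P)}\text{risk},\qquad
V_{\rm all}=\inf_{\text{protocols}}\ \sup_{\mathcal M(P)}\text{risk}.
$$

The **price of deferral** is $V_{\rm def}-V_{\rm all}$.

The human-only risk is the same in all models. Minimizing worst-case risk is therefore equivalent to maximizing guaranteed improvement over the human, which is one of Gao and Yin's two criteria. No valid risk guarantee for a deferral system can be below $V_{\rm def}$, whatever the estimator, function classes or sample size.

Longer dialogues cannot beat $V_{\rm all}$ without further assumptions. Suppose that a system may poll several experts with the same logged law, advise them or question them, paying at least $C$ whenever it does so. The logs allow a world in which all experts recommend the same $T$, ignore advice, and give answers determined by $(X,T)$. In that world, a protocol as defined above simulates the dialogue at no greater cost.

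### 3.3 An Illustrative Example

Take one context, $\Gamma=4$ and $C=0$.

| Treatment | Propensity | Logged loss | Worst-case risk if always used |
|---|---|---|---|
| safe | $0.2$ | always $1/2$ | $0.5$ |
| risky | $0.5$ | Bernoulli$(0.2)$ | $0.5\cdot0.2+0.5\cdot0.8=0.5$ |
| harmful | $0.3$ | always $1$ | $1$ |

The expert's risk is also $0.5$. One model attains all these worst cases, so no deferral system guarantees any improvement over the expert.

Now follow the expert, except that a harmful recommendation is replaced by the safe treatment. The risk is $0.35$ in every model, so the price is at least $0.15$.

If the safe treatment's loss were instead a fair coin flip, all logged means would be unchanged, yet the price would be zero. This follows from the next theorem.

### 3.4 Computing the Optimal Protocol

Define

$$
\psi(q)=\min\Big\{\Gamma q,\ 1-\frac{1-q}{\Gamma}\Big\},\qquad
\Delta=\frac{\Gamma-1}{\Gamma+1},\qquad
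\rho_t=\int_0^1\psi(S_t(y))\,dy,
$$

$$
F_t(u)=\int_0^1\min\{u,\ (1-e_t)\psi(S_t(y))\}\,dy\qquad(0\le u\le 1-e_t).
$$

Here $\rho_t$ is the worst mean of $Y(t)$ among the cases with $T\neq t$. The quantity $F_t(u)$ is the worst total loss of $t$ on a group of such cases with mass $u$. Put

$$
r=\sum_s e_s\mu_s,\qquad a=\min_t\{e_t\mu_t+(1-e_t)\rho_t\},
$$

$$
v=\min_{t}\ \min_{A\not\ni t}\Big\{F_t(e(A))+\sum_{s\notin A}e_s\mu_s\Big\}. \tag{1}
$$

A pair $(t,A)$ describes a *veto rule*: replace recommendations in $A$ by the default $t$, and accept all others.

**Theorem 1.** Under Assumption 1,

$$
V_{\rm def}=\mathbb E\min\{a,\ r+C\},\qquad V_{\rm all}=\mathbb E\min\{a,\ v+C\},
$$

where the expectations are over $X$. The minimum in (1) is attained by a set of the form $A=\{s\ne t:\mu_s>\tau\}$. If $m=2$, or if $Y\in\{0,1\}$, the price of deferral is zero.

All proofs are in Appendix A. Theorem 1 shows that neither randomization nor a second default ever helps. After sorting the $\mu_s$, one compares at most $m^2$ veto rules in each context.

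## 4 Theoretical Analysis

**The Exact Price of Deferral.** Our main result is expressed through the function

$$
G(\Gamma,C)=
\begin{cases}
\Big(\sqrt{\Gamma(\Gamma-1-C)}-(\Gamma-1)\Big)^2, & C\le \dfrac{\Gamma^2-\Gamma-1}{(\Gamma+1)^2},\\[2ex]
\dfrac{(\Delta-C)_+}{\Gamma}, & \text{otherwise.}
\end{cases}
$$

**Theorem 2.** Fix $\Gamma\ge1$ and $C\ge0$. Under Assumption 1:

(a) For every $m$ and $P$, every protocol has worst-case risk at least $V_{\rm def}-G(\Gamma,C)$.

(b) For every $m\ge3$, the supremum of the price over $P$ is at least $G(\Gamma,C)-\Delta/(m-2)$. One context and three loss values suffice.

Hence the supremum of the price over $m$ and $P$ is exactly $G(\Gamma,C)$.

In particular, interaction improves the guarantee on some instance if and only if $C<\Delta$. Some values for free consultation are below.

| $\Gamma$ | $1$ | $1.5$ | $2$ | $4$ | $\to\infty$ |
|---|---|---|---|---|---|
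| $G(\Gamma,0)$ | $0$ | $0.133$ | $0.172$ | $0.215$ | $\to1/4$ |

Moderate confounding already permits most of the maximal price. The examples that approach $G$ use many rare treatments. However, Section 3.3 reaches $0.15$ of the possible $0.215$ with three treatments and all propensities at least $0.2$.

**A Common Hidden Confounder.** Assumption 1 restricts each potential outcome separately. Gao and Yin also describe the confounder as an unmeasured covariate, which suggests a stronger assumption.

Let $\mathcal M_U(P)$ consist of the laws that reproduce $P$ and admit a variable $U$ with two properties:

1. $(Y(0),\dots,Y(m-1))$ is independent of $T$ given $(X,U)$.
2. For every $t$, the odds of $\Pr(T=t\mid X,U)$ are within a factor $\Gamma$ of the odds of $e_t$.

Averaging over $U$ shows that $\mathcal M_U(P)\subseteq\mathcal M(P)$. The true propensities must now sum to one, so the worst cases for different treatments cannot be chosen separately. Nevertheless, the worst-case price changes little.

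**Theorem 3.** Let $C=0$, and define the price using $\mathcal M_U(P)$ in place of $\mathcal M(P)$. For every $\Gamma\ge1$, its supremum over $m$ and $P$ lies between $G(\Gamma,0)$ and $\frac{32}{27}G(\Gamma,0)$.

Each example for the lower bound uses a single model. The veto rule there also beats the oracle router of Gao and Yin's Theorem 3, which knows the true weights, by nearly $G(\Gamma,0)$.

**Improvement over a Baseline.** Gao and Yin's other criterion is regret against a baseline policy, which is never-treat in their experiments. Define the *baseline price* by replacing risk with $\text{risk}-\mathbb E\,Y(0)$ inside both suprema in Section 3.2.

**Theorem 4.** Let $C=0$. Under Assumption 1:

(a) For $m=2$ and every $\Gamma$, the maximum of the baseline price over $P$ is $\Delta/4$.

(b) The supremum of the baseline price over $\Gamma$, $m$ and $P$ is $8/27$.

Thus the optimality of deferral for two treatments depends on the criterion. In the extremal example for (a), the best protocol always does the opposite of what the expert recommends.

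## 5 Conclusion and Future Work

For homogeneous experts under the MSM, the best deferral system has optimal worst-case risk when treatments or losses are binary. Otherwise a veto rule can do better, and $G(\Gamma,C)$ is the sharp limit on what any protocol can add.

We have not determined the exact price for a fixed $m\ge3$, or the baseline price for a fixed $\Gamma$ and general $m$. We also do not know whether the factor $32/27$ can be removed. Heterogeneous experts, as in Gao and Yin's personalized method, need a separate analysis, because each expert's log constrains the counterfactuals of the others.

# Supplementary Materials

## A Proofs

Neither model class links different contexts. Every rule and model below is built explicitly from the propensities, the conditional quantile functions and the protocol under consideration, so it is measurable in $x$. We therefore argue in one context and integrate.

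The function $\psi$ is a concave increasing bijection of $[0,1]$. Its slopes are $\Gamma$ and $1/\Gamma$, its kink is at $1/(1+\Gamma)$, and $q\le\psi(q)\le q+\Delta$. Let $g_t$ be the law with survival function $\psi\circ S_t$. Its mean is $\rho_t$.

**Lemma 1.**

(a) The law $g_t$ is admissible and stochastically dominates every admissible law.

(b) $\mu_t\le\rho_t\le\psi(\mu_t)$.

(c) The function $F_t$ is concave, $F_t(u)/u$ is nonincreasing, and $F_t(u)\ge u\rho_t$.

(d) In every model, $\mathbb E[Y(t)\mathbb 1\{T\in A\}]\le F_t(e(A))$ whenever $t\notin A$. Suppose that for each $t$ we are given a nested family of sets not containing $t$. Then one model attains equality for all these sets, and in it $Y(t)$ has law $g_t$ given $T\ne t$, for every $t$.

*Proof.* (a) The slopes of $\psi$ give $p_t/\Gamma\le g_t\le\Gamma p_t$ on intervals, and hence on Borel sets. Any admissible law gives $\{Y>y\}$ probability at most $\Gamma S_t(y)$. It gives the complement probability at least $(1-S_t(y))/\Gamma$. Its survival function is therefore at most $\psi\circ S_t$.

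(b) Use $\psi(q)\ge q$ and Jensen's inequality.

(c) The integrand defining $F_t$ is concave in $u$. Also $F_t(0)=0$ and $F_t(1-e_t)=(1-e_t)\rho_t$.

(d) By (a),
$$\Pr(Y(t)>y,\ T\in A)\le\min\{e(A),\ (1-e_t)\psi(S_t(y))\}.$$
Integrating over $y$ gives the inequality.

For equality, order the treatments $s\ne t$ so that the given sets are initial segments. Split $(0,1)$ in that order into intervals of lengths $e_s/(1-e_t)$. Given $T=s\neq t$, draw $R_t$ uniformly from the interval of $s$, and set $Y(t)=\inf\{y:\psi(S_t(y))\le R_t\}$. Given $T=t$, draw $Y(t)$ from $p_t$. Make these draws independently across $t$.

Given $T\ne t$, the variable $R_t$ is uniform, and $Y(t)>y$ exactly when $R_t<\psi(S_t(y))$. So $Y(t)$ has law $g_t$ given $T\ne t$, and the displayed bound is an equality for initial segments. ∎

### Proof of Theorem 1

*Upper bounds.* By Lemma 1, the best single treatment has risk at most $a$ in every model. The best veto rule has risk at most $v+C$. Following the expert has risk $r+C$.

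*Lower bound for deferral.* In any model constructed in Lemma 1(d), $\mathbb E\,Y(t)\ge a$ for all $t$. Every deferral system then has risk at least $\min\{a,r+C\}$.

*Lower bound for protocols.* Since $0\le v\le r$, there is a $\theta\in[0,1]$ such that the numbers $w_s=\min\{\mu_s,\theta\}$ satisfy $\sum_se_sw_s=v$. We claim that

$$
\sum_{s\in A}e_sw_s\le F_t(e(A))\qquad\text{whenever }t\notin A. \tag{2}
$$

We may assume that $A$ is nonempty. If $\mu_t\ge\theta$, then $F_t(e(A))\ge e(A)\mu_t\ge e(A)\theta$, and (2) follows.

Otherwise let $A'=A\cup\{s:\mu_s>\theta\}$, which does not contain $t$. Outside $A'$ we have $w_s=\mu_s$, so (1) gives

$$
\sum_{s\in A'}e_sw_s=v-\sum_{s\notin A'}e_s\mu_s\le F_t(e(A')).
$$

The elements added to $A$ have the largest possible value, $w_s=\theta$. Together with Lemma 1(c), this yields

$$
\frac{\sum_{A}e_sw_s}{e(A)}\le\frac{\sum_{A'}e_sw_s}{e(A')}\le\frac{F_t(e(A'))}{e(A')}\le\frac{F_t(e(A))}{e(A)},
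$$

which proves (2).

Given a protocol, apply Lemma 1(d) to the nested sets $A_{t,\lambda}=\{s\ne t:\sigma(t\mid s)>\lambda\}$. In the resulting model,

$$
\sum_{s\ne t}\sigma(t\mid s)\,\mathbb E[Y(t)\mathbb 1\{T=s\}]
=\int_0^1F_t(e(A_{t,\lambda}))\,d\lambda
\ \ge\ \sum_{s\ne t}\sigma(t\mid s)e_sw_s .
$$

The term $s=t$ contributes $\sigma(t\mid t)e_t\mu_t\ge\sigma(t\mid t)e_tw_t$. Summing over $t$, the expected loss after consulting is at least $v$. In the same model, the expected loss without consulting is at least $a$. The risk is therefore at least $\min\{a,v+C\}$.

*Threshold form.* Let $(t,A)$ minimize (1). If $A$ is empty, take $\tau=1$. Otherwise choose a tangent line $\alpha+\tau u\ge F_t(u)$ that touches $F_t$ at $u=e(A)$. The set $\{s\ne t:\mu_s>\tau\}$ has objective at most
$$\alpha+e_t\mu_t+\sum_{s\ne t}e_s\min\{\mu_s,\tau\},$$
and this is at most the objective of $A$.

*Zero price.* It suffices to show that $v\ge\min\{r,a\}$. If $m=2$, then $A$ is empty or consists of the other treatment, so this is immediate.

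If $Y\in\{0,1\}$, then $F_t(u)=\min\{u,(1-e_t)\rho_t\}$. When $F_t(e(A))=e(A)$, the objective in (1) is at least $r$. Otherwise it is at least $(1-e_t)\rho_t+e_t\mu_t\ge a$. ∎

### Proof of Theorem 2

For $\ell\in[0,1)$, define

$$
c(\ell)=\frac{\psi(\ell)-\ell}{1-\ell},\qquad
\Phi(\ell)=(1-c(\ell))\,(\psi(\ell)-\ell-C)_+ .
$$

*Step 1: $\max\Phi=G(\Gamma,C)$, and the maximum is attained at some $\ell\le1/(1+\Gamma)$.*

If $C\ge\Delta$, both sides vanish. Let $C<\Delta$. For $\ell\ge1/(1+\Gamma)$, we have $1-c(\ell)=1/\Gamma$, and $\psi(\ell)-\ell$ is decreasing. It therefore suffices to consider $\ell\le1/(1+\Gamma)$.

Put $u=1-\ell\in[\Gamma/(1+\Gamma),1]$ and $b=\Gamma-1-C>0$. Then $\Phi$ is the positive part of

$$
\frac{(1-\Gamma\ell)((\Gamma-1)\ell-C)}{1-\ell}
=\Gamma b+(\Gamma-1)^2-(\Gamma-1)\Big(\Gamma u+\frac bu\Big).
$$

This is concave in $u$. It peaks at $u^*=\sqrt{b/\Gamma}<1$, with value $(\sqrt{\Gamma b}-(\Gamma-1))^2$. The condition $u^*\ge\Gamma/(1+\Gamma)$ is equivalent to $C\le(\Gamma^2-\Gamma-1)/(\Gamma+1)^2$. If it fails, the maximum is at $u=\Gamma/(1+\Gamma)$ and equals $(\Delta-C)/\Gamma$.

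*Step 2: part (a).* Let $\kappa=\min_t\rho_t$ and $\ell=\psi^{-1}(\kappa)$. By Lemma 1(b), $a\le\kappa$ and every $\mu_s$ is at least $\ell$. If $\ell=1$, all losses equal one and the price is zero. Otherwise write $c=c(\ell)\in[0,1]$.

On $[\ell,1]$, the concave function $\min\{\cdot,\kappa\}$ lies above its chord, which has slope $c$. By Lemma 1(c),

$$
v\ \ge\ \sum_se_s\min\{\mu_s,\kappa\}\ \ge\ \ell+c(r-\ell).
$$

If the price in this context is positive, Theorem 1 shows that it equals $\min\{a-C,r\}-v$. With $z=\min\{\kappa-C,r\}$, it is at most

$$
z-\ell-c(r-\ell)\ \le\ (1-c)(z-\ell)\ \le\ \Phi(\ell)\ \le\ G(\Gamma,C).
$$

*Step 3: part (b).* We may assume that $G=G(\Gamma,C)>0$. Take the maximizer $\ell$ from Step 1, and set

$$
\kappa=\Gamma\ell,\qquad \omega=\frac{1-\kappa+C}{1-\ell}\in(0,1),\qquad k=m-2 .
$$

These satisfy $\omega\ell+1-\omega=\kappa-C$ and $(1-\omega)(1-\kappa)=G$. For small $\varepsilon>0$, consider the following logs.

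| Treatment | Propensity | Logged loss |
|---|---|---|
| $0$ | $\varepsilon$ | always $\kappa$ |
| each of $1,\dots,k$ | $(1-\varepsilon)\omega/k$ | Bernoulli$(\ell)$ |
| $k+1$ | $(1-\varepsilon)(1-\omega)$ | always $1$ |

Here $r=\varepsilon\kappa+(1-\varepsilon)(\kappa-C)$, so $r+C\ge\kappa$. Also $\rho_t=\kappa$ for $0\le t\le k$, so $a\ge\kappa-\Delta/k$. Hence $V_{\rm def}\ge\kappa-\Delta/k$.

The rule that replaces recommendation $k+1$ by treatment $0$ has risk

$$
r+C-(1-\varepsilon)G=\kappa-G+\varepsilon(C+G)
$$

in every model. Letting $\varepsilon\to0$ proves (b). ∎

### Proof of Theorem 3

**Lemma 2.** For every set $B$ of treatments, there is a model in $\mathcal M_U(P)$ with the following property. Given $T=s$, the outcome $Y(t)$ has law $g_t$ if exactly one of $s,t$ lies in $B$, and law $p_t$ otherwise.

*Proof.* Let $\gamma=\Gamma/(1+\Gamma)$. Given $T$, let the binary variable $U$ equal $\mathbb 1\{T\in B\}$ with probability $\gamma$. Both $\Pr(U=u\mid T=t)$ and $\Pr(U=u\mid T\ne t)$ lie in $[1-\gamma,\gamma]$, so the odds condition holds.

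Write $p_t=\gamma p_t^{\rm lo}+(1-\gamma)p_t^{\rm hi}$, where $p_t^{\rm hi}$ is the law of the top $1-\gamma$ fraction of $p_t$. Given $(U,T)$, draw the $Y(t)$ independently. Use $p_t^{\rm lo}$ if $U=\mathbb 1\{t\in B\}$, and $p_t^{\rm hi}$ otherwise. These draws depend on $U$ alone.

If $s$ and $t$ are on the same side of $B$, the law of $Y(t)$ given $T=s$ is $p_t$. Otherwise it is $(1-\gamma)p_t^{\rm lo}+\gamma p_t^{\rm hi}$. This law reweights the top fraction by $\Gamma$ and the rest by $1/\Gamma$, so it equals $g_t$. ∎

*Upper bound on the price.* Take $\kappa,\ell,c$ as in Step 2 above. The case $\ell=1$ is again trivial.

Draw $\eta$ uniformly from $[\ell,1]$, independently of $T$. Apply Lemma 2 with $B=\{s:\mu_s>\eta\}$, and include $\eta$ in the confounder. The resulting model lies in $\mathcal M_U(P)$.

Write $\xi_t=(\mu_t-\ell)/(1-\ell)\in[0,1]$. The set $B$ separates $s$ from $t$ with probability $|\xi_s-\xi_t|$. Since $\rho_t\ge\max\{\kappa,\mu_t\}$,

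$$
\frac{\mathbb E[Y(t)\mid T=s]-\ell}{1-\ell}\ \ge\ \xi_t+(\xi_s-\xi_t)_+(c-\xi_t)_+ .
$$

We claim that the right side is at least $c(1-c/4)\xi_s$. This is clear if $\xi_t\ge\xi_s$ or $\xi_t\ge c$. Otherwise, using $\xi_s+c-1\le c\xi_s$, the right side equals

$$
c\xi_s+\xi_t^2-\xi_t(\xi_s+c-1)\ \ge\ c\xi_s+\xi_t^2-c\xi_s\xi_t\ \ge\ c\xi_s-\frac{c^2\xi_s^2}{4}\ \ge\ c\Big(1-\frac c4\Big)\xi_s .
$$

In this model, every protocol therefore has risk at least $\ell+c(1-c/4)(r-\ell)$. Some deferral system guarantees $\min\{r,\kappa\}$. As in Step 2, the difference is at most

$$
\Big(1-c+\frac{c^2}{4}\Big)(\kappa-\ell)=c\,(1-c/2)^2(1-\ell). \tag{3}
$$

By Step 1, $G(\Gamma,0)=\max_{\ell'}c(\ell')(1-c(\ell'))(1-\ell')$. There are two cases.

- If $c\le1/2$, then $(1-c/2)^2\le\frac98(1-c)$. So (3) is at most $\frac98G(\Gamma,0)\le\frac{32}{27}G(\Gamma,0)$.
- If $c>1/2$, continuity and $c(0)=0$ give an $\ell'<\ell$ with $c(\ell')=1/2$. Thus $G(\Gamma,0)\ge(1-\ell)/4$. Since $c(1-c/2)^2\le8/27$, the quantity (3) is at most $\frac{32}{27}G(\Gamma,0)$.

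*Lower bound on the price.* We may assume $\Gamma>1$. Use the logs of Step 3 with $C=0$. The expert has risk $\kappa=\Gamma\ell$, and the veto rule has risk $\kappa-(1-\varepsilon)G$ in every model.

Choose a rational $\Lambda\in(1,\Gamma)$, and a large $k$ for which $j=k/(1+\Lambda)$ is an integer. Let $U$ be a uniformly random $j$-element subset of $\{1,\dots,k\}$. Treatments $0$ and $k+1$ keep their nominal propensities and constant losses. For $1\le t\le k$:

- If $t\in U$, the propensity is $\Lambda e_t$ and $Y(t)=0$.
- If $t\notin U$, the propensity is $e_t/\Lambda$ and $Y(t)$ is Bernoulli$((1+\Lambda)\ell)$.

Outcomes are drawn independently of $T$ given $U$. The Bernoulli parameter is at most one because $\ell\le1/(1+\Gamma)$.

Since $j\Lambda+(k-j)/\Lambda=k$, the propensities sum to one and have means $e_t$. Also $\Pr(t\notin U\mid T=t)=1/(1+\Lambda)$, so the logs are reproduced. The odds ratios tend to $\Lambda^{\pm1}$ as $k\to\infty$, so the model lies in $\mathcal M_U(P)$ for large $k$.

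In this model, $\mathbb E\,Y(t)=\Lambda\ell$ for $1\le t\le k$. Every deferral system thus has risk at least $\Lambda\ell$, and the price is at least $(1-\varepsilon)G-(\Gamma-\Lambda)\ell$. Let $\varepsilon\to0$ and $\Lambda\uparrow\Gamma$. ∎

### Proof of Theorem 4

Apply Lemma 1 to $1-Y(0)$. This gives a stochastically smallest admissible law for $Y(0)$, whose mean $\beta$ satisfies $\mu_0-\Delta\le\beta\le\mu_0$.

Define a model $Q$ in which the potential outcomes are independent given $T$. Given $T=s$, the outcome $Y(s)$ has law $p_s$. For $t\neq s$, the outcome $Y(t)$ has law $g_t$ if $t\ne0$, and the smallest admissible law if $t=0$.

*Part (a).* Let $\alpha_s$ be the overall probability that a protocol chooses treatment $1$ when $T=s$. Its worst-case regret is attained in $Q$ and equals

$$
\alpha_0u_0+\alpha_1u_1,\qquad u_0=e_0(\rho_1-\mu_0),\quad u_1=e_1(\mu_1-\beta).
$$

Protocols realize every $(\alpha_0,\alpha_1)\in[0,1]^2$. Deferral systems realize exactly those with $\alpha_0\le\alpha_1$. The price is therefore zero unless $u_0<0<u_1$. In that case it equals

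$$
\min\{-u_0,u_1\}\ \le\ -e_1u_0+e_0u_1=e_0e_1(\mu_0-\beta+\mu_1-\rho_1)\ \le\ \Delta/4 .
$$

Equality holds when $e_0=e_1=1/2$, $p_1$ is the point mass at $1/2$, and $p_0$ is Bernoulli$(\Gamma/(1+\Gamma))$.

*Part (b), upper bound.* Now let $\kappa=\min_{t\ne0}\rho_t$. In $Q$, every protocol has regret at least

$$
-e_0(\mu_0-\kappa)_+-\sum_{s\ne0}e_s\big(\beta-\min\{\mu_s,\kappa\}\big)_+ . \tag{4}
$$

Consider three deferral systems: the baseline, the expert, and a treatment attaining $\kappa$. Their worst-case regrets are at most, respectively,

$$
0,\qquad \sum_{s\ne0}e_s(\mu_s-\beta),\qquad \kappa-e_0\mu_0-(1-e_0)\beta . \tag{5}
$$

Let $D$ be the minimum of (5) minus (4). It suffices to show that $D\le8/27$.

If $\kappa\le\beta$, then

$$
D\le\min\{r,\kappa\}-\sum_se_s\min\{\mu_s,\kappa\}\le\min\{r,\kappa\}-\kappa r\le\tfrac14 .
$$

Suppose that $\kappa>\beta$, and put

$$
f=e_0(\mu_0-\kappa)_+,\qquad L_-=\sum_{s\ne0}e_s(\beta-\mu_s)_+,\qquad L_+=\sum_{s\ne0}e_s(\mu_s-\beta)_+ .
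$$

Each $s$ contributes to at most one of the two sums. Hence, for $\lambda\in[0,1]$,

$$
(1-\lambda)L_-+\lambda L_+\le(1-e_0)\max\{(1-\lambda)\beta,\ \lambda(1-\beta)\}. \tag{6}
$$

If $\mu_0\le\kappa$, then $D\le\min\{L_-,L_+\}\le1/4$, by (6) with $\lambda=\beta$. Otherwise $f\le e_0(1-\kappa)$, and (4) and (5) give

$$
D\le f+L_-,\qquad D\le f+L_+,\qquad D\le L_-+(1-e_0)(\kappa-\beta).
$$

Let $\lambda=\min\{\beta,1-e_0\}$. Averaging these three bounds with weights $1-e_0-\lambda$, $\lambda$ and $e_0$ yields

$$
D\le e_0(1-e_0)(1-\beta)+(1-\lambda)L_-+\lambda L_+ .
$$

If $\beta>1-e_0$, then (6) gives $D\le e_0(1-e_0)\le1/4$. If $\beta\le1-e_0$, it gives

$$
D\le(1-e_0)(1-\beta)(e_0+\beta)\le\tfrac8{27},
$$

because the three factors are nonnegative and sum to $2$.

*Part (b), lower bound.* Consider the following logs.

| Treatment | Propensity | Logged loss |
|---|---|---|
| $0$ | $1/3$ | $1/3$ with probability $1/\Gamma$, otherwise $1$ |
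| each of $1,\dots,k$ | $4/(9k)$ | $5/9$ with probability $1/\Gamma$, otherwise $0$ |
| $k+1$ | $2/9$ | always $1$ |

Let $\Gamma,k\to\infty$. Since $\psi(1/\Gamma)\to1$, we have $\mu_0\to1$ and $\beta\to1/3$. For $1\le t\le k$, we have $\mu_t\to0$ and $\rho_t\to5/9$.

In $Q$, the risks of the expert and of treatments $0,\dots,k$ all tend to $5/9$, while treatment $k+1$ has risk $1$. Every deferral system therefore has worst-case regret at least $-o(1)$.

Now consider the protocol that replaces recommendation $0$ by treatment $1$, replaces recommendation $k+1$ by treatment $0$, and accepts the rest. In every model, $Y(1)\le5/9$ and $Y(0)\ge1/3$ almost surely. Its regret is thus at most

$$
\tfrac13\big(\tfrac59-\mu_0\big)+\tfrac49\big(\mu_1-\tfrac13\big)\ \longrightarrow\ -\tfrac{8}{27}.
$$

Together with the upper bound, this shows that the baseline price tends to $8/27$. ∎
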